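# A note on the limits of the connectedness property: union-free generic sets of partial orders of bounded dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The connectedness property of Schollmeyer and Blocher (2023) says that a union-free generic (ufg) set of $m\ge3$ partial orders has a ufg subset of size $m-1$. We ask whether this remains true in the space of the orders that $d$ criteria can produce on $N$ items, that is, the orders of dimension at most $d$. The known theorem covers $d\ge\lfloor N/2\rfloor$. We show that this range is best possible up to an additive constant: the property holds for $d=1$, but fails whenever $2\le d\le N/2-20$. Moreover, for every $d\ge2$, every family of sets of size at least two is the family of ufg subsets of some sample. There are ufg sets of size $\Omega((N-2d)^2)$ without any proper ufg subset, which for fixed $d$ is the largest possible order of magnitude. Even recognizing a ufg set of size two is NP-complete.

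## 1 Introduction

Blocher et al. (2023) measure how central a partial order is within a sample by the ufg depth. This is a version of the simplicial depth in which union-free generic sets play the role of simplices. Their implementation finds these sets by growing them one member at a time, and the connectedness property of Schollmeyer and Blocher (2023) guarantees that none is missed. The corrected proof of this property is in Blocher et al. (2024).

In the motivating application, each observation is the dominance order of some algorithms under $d$ performance measures. Such an order has dimension at most $d$. The connectedness theorem, however, concerns the space of all partial orders, in which a set can be ufg only because of an order that $d$ measures could never produce. The general definition of the ufg depth in Blocher and Schollmeyer (2024) allows us to take the possible observations as the ground space instead. This note examines how far the theorem extends to that space. We determine the admissible values of $d$ up to an additive constant, and we show that for fixed $d\ge2$ no weaker relation between the ufg subsets of a sample survives.

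We know of no earlier results on connectedness in bounded dimension. The closest work concerns complexity. Yannakakis (1982) showed that recognizing dimension at most $d$ is NP-complete for $d\ge3$. Habib et al. (2003) showed the same for the existence of a two-dimensional order between two given relations. We need more than existence, namely exact control of *all* orders of dimension at most $d$ between two relations. Lemma 4 provides it, and all our examples follow from that lemma.

Section 2 fixes the notation and Section 3 recalls ufg sets. Section 4 contains the theorems and their proofs.

## 2 Preliminaries: Order dimension and formal contexts

For background, see Trotter (1992) and Ganter and Wille (2012). All sets of items and objects are finite. We write $[n]=\{1,\dots,n\}$, and $\bar t=3-t$ for $t\in\{1,2\}$.

**Definition 1 (Dimension).** Let $\mathcal P$ be the set of reflexive partial orders on a set of $N$ items. An order has *dimension at most $d$* if it is the intersection of $d$ linear orders. These orders form the set $\mathcal P_d$.

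By the theorem of Hiraguchi (1951), an order on $N\ge4$ items has dimension at most $\lfloor N/2\rfloor$. Hence $\mathcal P_d=\mathcal P$ if $d\ge2$ and $N\le2d+1$.

**Definition 2 (Context and hull).** A *context* is a set of objects with a nonempty set of true-or-false *features*, such that any two objects differ in some feature. The *hull* $\gamma(S)$ of a set $S$ of objects consists of the objects that agree in each feature with at least one member of $S$.

In the language of formal concept analysis, each feature contributes two attributes, itself and its negation, and $\gamma$ is the associated closure operator.

We regard $\mathcal P_d$ as a context with one feature "$(x,y)\in p$" for each ordered pair of items. Its hull operator is

$$\gamma_d(S)=\Big\{q\in\mathcal P_d \;\Big|\; \bigcap_{p\in S}p\subseteq q\subseteq\bigcup_{p\in S}p\Big\}.$$

This is the context of Blocher et al. (2022) with its objects restricted to $\mathcal P_d$.

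## 3 Generic and union-free sets in bounded dimension

A set $S$ of objects of a context is *ufg* if

- (C1) $S\subsetneq\gamma(S)$, and
- (C2) $\gamma(S)$ is not a union of hulls of proper subsets of $S$.

A *witness* for $S$ is an object $q\in\gamma(S)$ that lies in no $\gamma(S\setminus\{p\})$ with $p\in S$. Equivalently, $q\in\gamma(S)$ and every $p\in S$ has a *distinguishing feature*, in which $p$ is the only member of $S$ that agrees with $q$. The next lemma is the form that Lemmas 1 and 2 of Schollmeyer and Blocher (2023) take in an arbitrary context.

**Lemma 1.** *A set $S$ is ufg if and only if $|S|\ge2$ and $S$ has a witness.*

*Proof.* Sets with at most one member are their own hulls. Since $\gamma$ is isotone, (C2) says that a witness exists. If $|S|\ge2$, a witness lies outside $S$, which gives (C1). ∎

Different members have different distinguishing features. Thus a ufg set in $\mathcal P_d$ has at most $N(N-1)$ members.

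**Definition 3.** A context has the *connectedness property* if each ufg set of size $m\ge3$ contains one of size $m-1$. A ufg set $S$ is *isolated* if $\gamma(T)=T$ for all $T\subsetneq S$.

An isolated set has no proper ufg subset. In $\mathcal P$, therefore, isolated sets have only two members.

## 4 The limits of the connectedness property

We begin with the statements. We then embed two auxiliary contexts into $\mathcal P_d$, and finally construct the examples inside these contexts.

### 4.1 Statement of the main theorems

**Theorem 1 (Threshold).** *The context $\mathcal P_d$ has the connectedness property if $d=1$ or $N\le2d+1$. It does not have this property if $d\ge2$ and $N\ge2d+40$.*

The values $2d+2\le N\le2d+39$ remain open for $d\ge2$. Beyond them, one might still hope for a weaker property, such as a ufg subset of size $m-2$ or $\lceil m/2\rceil$. The next theorem excludes every statement of this kind.

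**Theorem 2 (Universality).** *Let $\mathcal F$ be any family of subsets of $[m]$, each of size at least two. There is a number $c_{\mathcal F}$ such that for all $d\ge2$ and $N\ge2d+c_{\mathcal F}$ there are distinct $p_1,\dots,p_m\in\mathcal P_d$ with*

$$\{p_i\mid i\in K\}\text{ is ufg in }\mathcal P_d\iff K\in\mathcal F\qquad\text{for all }K\subseteq[m].$$

The most extreme failure needs only few items.

**Theorem 3 (Large isolated sets).** *There is an absolute constant $c$ such that $\mathcal P_d$ contains an isolated set of size $n^2$ whenever $d\ge2$, $n\ge3$ and $N\ge2d+cn$. In particular, for fixed $\varepsilon>0$ and $2\le d\le(\frac12-\varepsilon)N$, the largest isolated set has $\Theta(N^2)$ members.*

On an isolated sample $S$ of this kind, an enumeration that starts from the ufg pairs finds nothing, although $S$ is ufg. Moreover, every complete set of implications for $\gamma_d$ contains one with premise $S$, because $S$ is not closed and all its proper subsets are. So premises of size $\Theta(N^2)$ are unavoidable.

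The first step of the enumeration also becomes hard.

**Theorem 4 (Pairs).** *Fix $d\ge2$. Given two orders, each as an intersection of $d$ linear orders, it is NP-complete to decide whether they form a ufg set in $\mathcal P_d$.*

These theorems concern hulls taken in $\mathcal P_d$. They do not affect the published ufg depth, which takes hulls in $\mathcal P$.

### 4.2 Preparatory definitions and lemmas

An injective map $\varphi$ from one context to another is a *closed embedding* if $\gamma(\varphi(T))=\varphi(\gamma(T))$ for all $T$. In that case $T$ is ufg, or isolated, exactly when $\varphi(T)$ is. Call a feature of the second context *fixed* if it is constant on the image of $\varphi$.

**Lemma 2.** *The following two conditions imply that $\varphi$ is a closed embedding.*

- (E1) *On the image, every feature of the second context is constant, or is a feature of the first context or its negation. Every feature of the first context occurs in this way.*
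- (E2) *Every object that agrees with the image in all fixed features belongs to the image.*

*Proof.* By (E1), $\varphi$ is injective, and $\varphi(g)\in\gamma(\varphi(T))$ if and only if $g\in\gamma(T)$. By (E2), $\gamma(\varphi(T))$ is contained in the image. ∎

**Definition 4 (Board).** A *board* consists of disjoint sets $\Sigma_1,\Sigma_2$ of *slots* and a set $Z\subseteq\Sigma_1\times\Sigma_2$ of *marks*, such that every slot is a coordinate of some mark. Put $\Sigma=\Sigma_1\cup\Sigma_2$. An *arrangement* is a pair $\sigma=(<_1,<_2)$ of linear orders on $\Sigma_1$ and $\Sigma_2$. The arrangements form a context with two kinds of features:

- *slot features* $s<_ts'$, for distinct $s,s'\in\Sigma_t$;
- *mark features* $z\prec z'$, meaning $z_1<_1z'_1$ and $z_2<_2z'_2$, for marks $z,z'$ that differ in both coordinates.

We now turn each arrangement into a two-dimensional order. Let $s\in\Sigma_t$, and let $z^1,\dots,z^k$ be the marks with coordinate $s$, in a fixed order. Take new *low* items $r_0,\dots,r_k$ and new *high* items $h_1,\dots,h_k$, and form the word

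$$W_s=r_0\;\,h_1z^1r_1\;\,h_2z^2r_2\;\cdots\;h_kz^kr_k .$$

For each $t$ we also take four *guards*: low items $u_t,u'_t$ and high items $v_t,v'_t$. Let $\mathrm{Lo}_t$ and $\mathrm{Hi}_t$ be the sets of low and high items created for index $t$, guards included. Let $Y$ consist of the marks and all low and high items.

If $\sigma$ orders $\Sigma_t$ as $s_1<_t\dots<_ts_\ell$, put

$$U_t=v_tu_t\,W_{s_1}\cdots W_{s_\ell}\,v'_tu'_t,\qquad U^*_t=v_tu_t\,W_{s_\ell}\cdots W_{s_1}\,v'_tu'_t .$$

The individual words $W_s$ are not reversed in $U_t^*$. Let $L_t$ be the linear order on $Y$ that lists first the low items of $U^*_{\bar t}$, then all of $U_t$, and then the high items of $U^*_{\bar t}$. Define $R_\sigma=L_1\cap L_2$.

Call a pair of items *fixed* if its membership in $R_\sigma$ does not depend on $\sigma$. The diagonal pairs are fixed. The other pairs are covered by the following list.

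**(a)** Let $x\in\mathrm{Lo}_t\cup\mathrm{Hi}_t$ and $y\in\mathrm{Lo}_{\bar t}\cup\mathrm{Hi}_{\bar t}$. Then $(x,y)\in R_\sigma$ if and only if $x$ is low and $y$ is high. These pairs are fixed.

**(b)** Let $x,y$ both lie in $\mathrm{Lo}_t$ or both in $\mathrm{Hi}_t$. If they come from two different slots, they are incomparable. Otherwise they are ordered as in $U_t$, independently of $\sigma$. These pairs are fixed.

**(c)** Let $(x,y)$ belong to
$$E_t=(\mathrm{Lo}_t\times Z)\cup(\mathrm{Lo}_t\times\mathrm{Hi}_t)\cup(Z\times\mathrm{Hi}_t).$$
Then $x$ precedes $y$ in $L_{\bar t}$. So $(y,x)\notin R_\sigma$, and $(x,y)\in R_\sigma$ if and only if $x$ precedes $y$ in $U_t$. If $x$ occurs in $W_s$ and $y$ in $W_{s'}$ for distinct $s,s'\in\Sigma_t$, this is the feature $s<_ts'$. Otherwise the pair is fixed.

**(d)** Let $x,y$ be distinct marks. Then $(x,y)\in R_\sigma$ if and only if $x$ precedes $y$ in both $U_1$ and $U_2$. If they differ in both coordinates, this is the feature $x\prec y$. Otherwise it is a slot feature or always false.

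Thus $\sigma\mapsto R_\sigma$ satisfies (E1). Let $Y^-$ consist of the marks and the low items. Let $Y^+$ consist of the marks, the high items and the last letter of every $W_s$. All pairs outside $Y^-\times Y^+$ are fixed, and

$$|Y^-|=|Y^+|=3|Z|+|\Sigma|+4. \tag{1}$$

The next lemma says that the fixed pairs force each word $W_s$ to move as a whole. To cover all $d$ at once, we state it for Ferrers relations, a standard tool of dimension theory (see Ganter and Wille, 2012).

**Lemma 3.** *For $t=1,2$ let $f_t\colon Y^-\to\mathbb R$ and $g_t\colon Y^+\to\mathbb R$, and put $Q_t=\{(x,y)\mid f_t(x)\le g_t(y)\}$. Suppose that $Q=Q_1\cap Q_2$ agrees with the orders $R_\sigma$ on all fixed pairs in $Y^-\times Y^+$. Then $Q=R_\sigma\cap(Y^-\times Y^+)$ for some arrangement $\sigma$.*

*Proof.* We use the following rule.

$(*)$ If $(x,y')$ and $(x',y)$ lie in $Q$, then each $Q_t$ contains $(x,y)$ or $(x',y')$.

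Indeed, otherwise $f_t(x)\le g_t(y')<f_t(x')\le g_t(y)<f_t(x)$. If in addition neither $(x,y)$ nor $(x',y')$ lies in $Q$, it follows that one of them is missing only from $Q_1$ and the other only from $Q_2$.

*Step 1: On $E_t$, the relation $Q$ equals $Q_t$.* By (c), the guard pairs $(u_t,v_t)$ and $(u'_t,v'_t)$ are not in $Q$. By (a), rule $(*)$ applies to each guard pair of index 1 together with each guard pair of index 2. After exchanging $Q_1$ and $Q_2$ if necessary, both guard pairs of index $t$ are therefore missing from $Q_t$, for $t=1,2$.

Let $(x,y)\in E_t$. If $x$ is low, then $(x,v_{\bar t})$ and $(u_{\bar t},y)$ lie in $Q$ by (a) and (c). If $x$ is a mark, then $y$ is high, and $(x,v'_{\bar t})$ and $(u'_{\bar t},y)$ lie in $Q$. In both cases $(*)$ gives $(x,y)\in Q_{\bar t}$, as required.

*Step 2: Each word occupies an interval.* Consider $W_s$ with $s\in\Sigma_t$. The pairs $(r_{i-1},h_i)$, $(z^i,h_i)$ and $(r_i,z^i)$ are fixed pairs in $E_t$, and only the first lies in $Q$. Also $(z^i,z^i)\in Q$. By Step 1,

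$$f_t(r_{i-1})\le g_t(h_i)<f_t(z^i)\le g_t(z^i)<f_t(r_i)\qquad(1\le i\le k). \tag{2}$$

All these numbers lie in the interval $J_s=[f_t(r_0),f_t(r_k)]$.

*Step 3: These intervals are disjoint.* Let $s,s'\in\Sigma_t$ be distinct. Let $a,b$ be the first and last letters of $W_s$, and $a',b'$ those of $W_{s'}$. By (b), $Q$ contains $(a,b)$ and $(a',b')$, but neither $(a,b')$ nor $(a',b)$. So one of the last two pairs is missing from $Q_t$, say $(a',b)$. Since $(b,b)\in Q$, we obtain $f_t(b)\le g_t(b)<f_t(a')$. Hence $J_s$ lies strictly to the left of $J_{s'}$.

*Step 4: Conclusion.* Let $\sigma$ order each $\Sigma_t$ by the positions of the intervals. Suppose that $(x,y)$ is a pair of distinct marks, or a pair in $E_t$ that is not fixed. By (2) and Step 3, $(x,y)\in Q_t$ if and only if $x$ precedes $y$ in $U_t$. By Step 1, (c) and (d), the relations $Q$ and $R_\sigma$ therefore agree on all pairs that are not fixed. On the fixed pairs they agree by assumption. ∎

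To pass from dimension two to dimension $d$, we combine two classical devices. One is Kimble's splitting of items into lower and upper copies (see Trotter, 1992). The other is the standard example of Dushnik and Miller (1941).

**Lemma 4.** *Let $d\ge2$ and $N\ge2d+6|Z|+2|\Sigma|+4$. Then the arrangements of the board have a closed embedding $\sigma\mapsto p_\sigma$ into $\mathcal P_d$.*

*Proof.* It suffices to verify (E1) and (E2) on at most $N$ items. Further items can then be added as incomparable to everything, which preserves both conditions. Indeed, deleting items does not raise the dimension. The added items can be placed at the start of one linear order and, in the opposite order, at the end of the others.

**Case i): $d=2$.** Put $p_\sigma=R_\sigma$. By (1) we have $|Y|\le N$, and (E1) was checked above. Suppose that $q=M_1\cap M_2$ has the prescribed values on the fixed pairs, where $M_1,M_2$ are linear orders. Let both $f_t$ and $g_t$ give the position in $M_t$. Then Lemma 3 shows that $q=R_\sigma$ for some $\sigma$.

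**Case ii): $d\ge3$.** The items are the elements of two disjoint sets

$$A=\{x^-\mid x\in Y^-\}\cup\{a_3,\dots,a_d\},\qquad B=\{y^+\mid y\in Y^+\}\cup\{b_3,\dots,b_d\}.$$

By (1) there are $2d+6|Z|+2|\Sigma|+4$ of them. Let $p_\sigma$ consist of the diagonal and all pairs in $A\times B$, except the pairs $(a_j,b_j)$ and the pairs $(x^-,y^+)$ with $(x,y)\notin R_\sigma$. This is a partial order, and (E1) carries over from $R_\sigma$.

To see that $p_\sigma\in\mathcal P_d$, define linear orders as follows.

- For $t=1,2$, the order $M_t$ lists $a_3,\dots,a_d$, then $L_t$ with each $x$ replaced by $x^-x^+$, and then $b_d,\dots,b_3$. Copies that do not exist are omitted.
- For $j\ge3$, the order $M_j$ lists $A\setminus\{a_j\}$, then $b_j$, then $a_j$, and then $B\setminus\{b_j\}$. Both sets are listed in the order opposite to $M_1$.

The orders $M_1$ and $M_3$ are opposite on $A$ and opposite on $B$, and they share no pair from $B\times A$. A pair from $A\times B$ lies in all of $M_1,\dots,M_d$ exactly when it lies in $p_\sigma$. Thus $p_\sigma=M_1\cap\dots\cap M_d$.

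For (E2), let $q$ be an intersection of any $d$ linear orders, with the prescribed values on the fixed pairs. For each $j\ge3$, one of these linear orders puts $b_j$ before $a_j$. It must put $A\setminus\{a_j\}$ before $b_j$ and $B\setminus\{b_j\}$ after $a_j$, so it reverses no other pair of $A\times B$. This accounts for $d-2$ different linear orders. The remaining two alone decide which pairs $(x^-,y^+)$ belong to $q$. Let $f_t(x)$ and $g_t(y)$ be the positions of $x^-$ and $y^+$ in these two orders. Lemma 3 gives $q=p_\sigma$ for some $\sigma$. ∎

The second auxiliary context comes from Boolean constraints.

**Definition 5 (System).** A *system* consists of Boolean variables and *constraints*. A constraint is a triple of literals of three different variables. A *solution* is an assignment under which no constraint has three equal values. The solutions form a context whose features are the variables.

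**Lemma 5.** *The solutions of a solvable system have a closed embedding into the arrangements of a board whose size is linear in the size of the system.*

*Proof.* We divide the slots into *blocks*. For each variable $x$ and each $t$, the set $\Sigma_t$ has a block $\{x_t^0,x_t^1\}$, called the *$t$-switch* of $x$. For each constraint $(\ell_1,\ell_2,\ell_3)$, the set $\Sigma_1$ has a block $\{c_1,c_2,c_3\}$.

For a solution $\mu$, let $\sigma(\mu)$ list the blocks one after another in a fixed order. Inside the blocks put

$$x_t^0<_tx_t^1\iff\mu(x)=1,\qquad c_k<_1c_{k+1}\iff\mu(\ell_k)=1,$$

where $c_4=c_1$. The second rule defines a linear order exactly when the constraint is satisfied.

To *tie* a comparison $s<_1s'$ to a comparison $w<_2w'$ means to add the marks $(s,w')$ and $(s',w)$. Both mark features between these marks are false exactly when the two comparisons have the same truth value. We then say that the tie is *respected*. Thus a tie that is respected by a set of arrangements is respected throughout its hull.

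We tie $x_1^0<_1x_1^1$ to $x_2^0<_2x_2^1$ for every variable $x$. We also tie each $c_k<_1c_{k+1}$ to the comparison in a 2-switch that expresses $\ell_k$. Every $\sigma(\mu)$ respects all ties.

Any two blocks are joined by at most one tie. Hence marks from different ties lie in different blocks in at least one coordinate. On the arrangements $\sigma(\mu)$, a feature between such marks is constant or equals a slot feature. Each slot feature is constant or a literal, and every variable occurs. This proves (E1).

An arrangement with the prescribed fixed features keeps the blocks in order and respects all ties. Its switches define an assignment $\mu$, and the ties determine its order on each constraint block. Since these orders are linear, $\mu$ is a solution and the arrangement is $\sigma(\mu)$. This proves (E2). ∎

**Remark 1.** We will obtain systems from families of sets. Let $\mathcal A$ be a family of subsets of a nonempty set $\Omega$ that contains $\Omega$ and is closed under complements. Regard its members as literals, with complementation as negation. Each $\omega\in\Omega$ gives an assignment $\delta_\omega$, in which the true sets are those that contain $\omega$. We use two kinds of triples of members of $\mathcal A$, both satisfied by every $\delta_\omega$.

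- (R1) The triple $(A,B,\Omega)$, for disjoint $A,B$. When $\Omega$ is true, it says that $A$ and $B$ are not both true.
- (R2) The triple $(A,B,\Omega\setminus(A\cup B))$. It implies that if $A\cup B$ is true, then so is $A$ or $B$.

If such a triple repeats a variable, it contains two complementary sets. It then holds under every assignment and is omitted.

### 4.3 Proofs of the main theorems

**Proof of Theorem 1.** If $d\ge2$ and $N\le2d+1$, then $\mathcal P_d=\mathcal P$, and the claim is the connectedness theorem of Blocher et al. (2024).

For $d=1$ we move a witness in single steps, as in the theory of well-graded families (Doignon and Falmagne, 1997). Let $S$ be ufg with $|S|\ge3$. Fix $p\in S$ and choose a witness $q$ that differs from $p$ in as few pairs as possible. Some items $x,y$ are consecutive in $q$ and ordered oppositely by $p$. Exchanging them gives a linear order $q'\in\gamma_1(S)$ that is closer to $p$, and hence is not a witness.

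So $q'\in\gamma_1(S\setminus\{p'\})$ for some $p'\in S$. The distinguishing pairs of $p'$ with respect to $q$ must then be among $(x,y)$ and $(y,x)$. Thus $p'$ is the only member of $S$ that orders $x,y$ as $q$ does. The distinguishing pairs of the other members are therefore untouched, and $q'$ is a witness for $S\setminus\{p'\}$.

For the negative part, let $\Sigma_1$ and $\Sigma_2$ be copies of $\{0,1,2\}$. Take the marks $\alpha_i=(i,0)$ and $\beta_j=(0,j)$ for $i,j\in\{1,2\}$. Then $|Z|=4$ and $|\Sigma|=6$, so Lemma 4 applies when $N\ge2d+40$. It suffices to show that this board lacks the connectedness property. Consider the following arrangements, with slots listed in increasing order.

| | $<_1$ | $<_2$ | true mark features |
|---|---|---|---|
| $\sigma_{11}$ | 1 0 2 | 2 0 1 | $\alpha_1\prec\beta_1,\ \beta_2\prec\alpha_2$ |
| $\sigma_{12}$ | 1 0 2 | 1 0 2 | $\alpha_1\prec\beta_2,\ \beta_1\prec\alpha_2$ |
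| $\sigma_{21}$ | 2 0 1 | 2 0 1 | $\alpha_2\prec\beta_1,\ \beta_2\prec\alpha_1$ |
| $\sigma_{22}$ | 2 0 1 | 1 0 2 | $\alpha_2\prec\beta_2,\ \beta_1\prec\alpha_1$ |
| $\sigma_*$ | 1 2 0 | 0 1 2 | all four $\alpha_i\prec\beta_j$ |

Let $S$ consist of the four $\sigma_{ij}$. Every feature takes both values on $S$, so $\sigma_*\in\gamma(S)$. The feature $\alpha_i\prec\beta_j$ distinguishes $\sigma_{ij}$. Hence $S$ is ufg.

Suppose that a three-element subset $T$ has a witness $\sigma$. Exchanging the labels 1 and 2 in $\Sigma_1$ or $\Sigma_2$, we may assume that $T=\{\sigma_{11},\sigma_{12},\sigma_{21}\}$. No slot feature distinguishes $\sigma_{11}$, because it shares $<_1$ with $\sigma_{12}$ and $<_2$ with $\sigma_{21}$. So $\sigma$ has one of the two mark features of $\sigma_{11}$. As it lies in $\gamma(T)$, it has neither of those of $\sigma_{22}$.

- If $\alpha_1\prec\beta_1$, then $1<_10$ and $0<_21$. Since $\alpha_2\prec\beta_2$ fails, we have $0<_12$ or $2<_20$.
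- If $\beta_2\prec\alpha_2$, then $0<_12$ and $2<_20$. Since $\beta_1\prec\alpha_1$ fails, we have $1<_10$ or $0<_21$.

In every case $\sigma$ shares one of its two linear orders with $\sigma_{11}$. Suppose that it shares $<_1$. Once $<_1$ is given, every feature is constant or a comparison in $<_2$. The orders $<_2$ of $\sigma_{11}$ and $\sigma_{12}$ are opposite, so $\sigma\in\gamma(\{\sigma_{11},\sigma_{12}\})$. If $\sigma$ shares $<_2$, then likewise $\sigma\in\gamma(\{\sigma_{11},\sigma_{21}\})$. Both contradict that $\sigma$ is a witness for $T$. ∎

**Proof of Theorem 2.** Let $\Omega=[m]\cup\{\omega_F\mid F\in\mathcal F\}$, with new points $\omega_F$. Call $A\subseteq\Omega$ *admissible* if every $F\in\mathcal F$ contains an $i$ with

$$i\in A\iff\omega_F\in A .$$

The admissible sets include $\Omega$ and are closed under complements. Since all $F$ have at least two elements, a point $i\in[m]$ together with any points $\omega_F$ with $F\ni i$ forms an admissible set. Take the system of all triples (R1) and (R2) of admissible sets.

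We claim that every solution in which $\Omega$ is true has the form $\delta_\omega$. Let $A$ be an inclusion-minimal true set. It is nonempty, so by admissibility it meets $[m]$.

Suppose that $A\cap[m]$ can be partitioned into nonempty sets $B_1,B_2$. Put

$$A_k=B_k\cup\{\omega_F\in A\mid F\cap B_k\neq\emptyset\}\qquad(k=1,2).$$

These sets are admissible. Indeed, if $\omega_F\in A_k$, then $F$ meets $B_k$. If $\omega_F\notin A_k$, then either $F$ misses $B_k$, or $\omega_F\notin A$ and $F$ has an element outside $A$. Moreover $A=A_1\cup A_2$, because $A$ is admissible. By (R2) one of the proper subsets $A_1,A_2$ is true, a contradiction.

So $A\cap[m]=\{i\}$, and $i\in F$ for all $\omega_F\in A$. If $A$ contained two such points $\omega_F$, it would again be the union of two admissible proper subsets. Hence every minimal true set has the form $\{i\}$ or $\{i,\omega_F\}$.

By (R1), the minimal true sets intersect pairwise. They therefore have a common point $\omega$: either one of them is a singleton, or they are pairwise intersecting edges of a bipartite graph and form a star. Every true set contains $\omega$. Taking complements, no false set does. This proves the claim.

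Now let $\emptyset\ne K\subseteq[m]$. Since $\Omega$ is true in every $\delta_i$, the hull of $\{\delta_i\mid i\in K\}$ consists of assignments $\delta_\omega$. For $j\notin K$, the set $\{j\}$ excludes $\delta_j$ from it. For $j\in F\setminus K$, the set $\{j,\omega_F\}$ excludes $\delta_{\omega_F}$. For $F\subseteq K$, admissibility says that $\delta_{\omega_F}$ belongs to the hull. Thus

$$\gamma(\{\delta_i\mid i\in K\})=\{\delta_i\mid i\in K\}\cup\{\delta_{\omega_F}\mid F\in\mathcal F,\ F\subseteq K\}.$$

The sets $\{j\}$ and $\{j,\omega_F\}$ also show that the $\delta_\omega$ are distinct. By Lemma 1, the set $\{\delta_i\mid i\in K\}$ is ufg exactly when $K\in\mathcal F$. Lemmas 5 and 4 transfer this to $\mathcal P_d$. ∎

**Proof of Theorem 3.** We first encode a row and a column of an $n\times n$ grid by a system of size $O(n)$. We then use mark features to give each of the $n^2$ grid points its own distinguishing feature.

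*Step 1: The system.* Let $\Omega=[n]^2\cup\{*\}$. For $K\subseteq[n]$ put $K^{(1)}=K\times[n]$ and $K^{(2)}=[n]\times K$. Write $[a,b]$ for a possibly empty interval of integers. Let $\mathcal A$ consist of the following sets and their complements in $\Omega$:

- the sets $K^{(t)}$, where $t\in\{1,2\}$ and $K$ is $\{i\}$, $[1,i-1]$, $[i+1,n]$ or $[n]\setminus\{i\}$ for some $i\in[n]$;
- the four *cells* $K\times K'$ with $K,K'\in\{\{1\},[2,n]\}$.

Then $\emptyset,\Omega\in\mathcal A$, while neither $[n]^2$ nor $\{*\}$ belongs to $\mathcal A$.

For a disjoint union $C=A\sqcup B$ in $\mathcal A$, we can impose (R2) for $A,B$ and (R1) for the three pairs among $A,B,\Omega\setminus C$. In a solution $\mu$ with $\mu(\Omega)=1$, this forces $\mu(C)=\mu(A)+\mu(B)$. We do so, in both coordinates, for

$$[1,i]=[1,i-1]\sqcup\{i\}\quad(i<n),\qquad [i,n]=\{i\}\sqcup[i+1,n]\quad(i>1),$$

$$[n]\setminus\{i\}=[1,i-1]\sqcup[i+1,n]\quad(i\in[n]).$$

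We also do so for the partitions of $\{1\}^{(t)}$ and of $[2,n]^{(t)}$ into two cells. The system has size $O(n)$.

Let $\mu$ be a solution with $\mu(\Omega)=1$, and put $\mu_i^t=\mu(\{i\}^{(t)})$. Then $\mu(K^{(t)})=\sum_{i\in K}\mu_i^t$ for all listed $K$. Since $n\ge3$, any two indices lie in some set $[n]\setminus\{i\}$, so $\sum_i\mu_i^t\le1$. For both values of $t$, this sum equals the number of true cells.

If that number is 0, then $\mu=\delta_*$. Otherwise $\mu^1_i=\mu^2_j=1$ for unique $i$ and $j$. The true cell $K\times K'$ makes $K^{(1)}$ and $K'^{(2)}$ true, so it contains $(i,j)$. Hence $\mu=\delta_{(i,j)}$.

*Step 2: Two more blocks.* Take the board of Lemma 5 for this system. Append to each $\Sigma_t$ a block $D_t$, a copy of $\{0,1,\dots,n\}$. Add the marks $\alpha_i=(i,0)$ and $\beta_j=(0,j)$ of $D_1\times D_2$, for $i,j\in[n]$.

Let $\lambda_i$ be the list that starts with $i,0$ and continues with the remaining numbers in increasing order. Let $\lambda_*$ be the list $1,\dots,n,0$. Extend $\sigma(\delta_\omega)$ to an arrangement $\sigma_\omega$ as follows. For $\omega=(i,j)$, order $D_1$ by $\lambda_i$ and $D_2$ by the reverse of $\lambda_j$. For $\omega=*$, use $\lambda_*$ and its reverse.

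In the list used for $D_t$, before any reversal, we have for $k,l\in[n]$

$$k\text{ precedes }0\iff\omega\notin([n]\setminus\{k\})^{(t)},\qquad l\text{ precedes }k\iff\omega\in\{l\}^{(t)}\quad(k<l).$$

So every comparison in $D_t$ is a literal. We tie the comparisons of the pairs $\{k,0\}$, and of the pairs $\{k,l\}\subseteq[n]$ with $l-k\in\{1,2\}$, to the corresponding comparisons in the $\bar t$-switches. These $O(n)$ pairs include all pairs that are consecutive in one of the lists. The enlarged board has size $O(n)$, and every $\sigma_\omega$ respects its ties.

*Step 3: The hulls.* Let $S=\{\sigma_\omega\mid\omega\in[n]^2\}$ and $\sigma\in\gamma(S)$. Then $\sigma$ keeps the blocks in order, respects all ties and makes $\Omega$ true. By the proof of Lemma 5 and Step 1, it agrees with some $\sigma_\omega$ outside $D_1\cup D_2$. By the new ties, it also agrees with $\sigma_\omega$ on all pairs of slots of $D_t$ that are consecutive in $\sigma_\omega$. Hence $\sigma=\sigma_\omega$, and so $\gamma(S)\subseteq S\cup\{\sigma_*\}$.

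Next we show that $\sigma_*\in\gamma(S)$. Two ties join the same two blocks only if they come from pairs $\{l-1,l\}$ and $\{l-2,l\}$ in $[n]$. Such ties share their mark in slot $l$, and their other two marks share a switch slot. Consequently, two marks that differ in both coordinates and lie in the same two blocks either form a tie or are some $\alpha_i$ and $\beta_j$.

As in Lemma 5, it follows that each feature, except those between $\alpha_i$ and $\beta_j$, holds for a set of points $\omega$ that belongs to $\mathcal A$. No such set separates $*$ from all of $[n]^2$. In the two features between $\alpha_i$ and $\beta_j$, the arrangement $\sigma_*$ agrees with $\sigma_{(i,j)}$. Thus $\sigma_*\in\gamma(S)$.

Finally, $\alpha_i\prec\beta_j$ holds exactly for $\omega\in\{(i,j),*\}$. So the $\sigma_\omega$ are distinct. If $T\subseteq S$ omits $\sigma_{(i,j)}$, this feature excludes both $\sigma_{(i,j)}$ and $\sigma_*$ from $\gamma(T)$. Hence $\gamma(T)=T$ for all $T\subsetneq S$, and $S$ is isolated.

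Lemma 4 transfers $S$ to $\mathcal P_d$ on $2d+O(n)$ items. The second assertion follows by taking $n=\lfloor(N-2d)/c\rfloor$ and using the upper bound $N(N-1)$ from Section 3. ∎

**Proof of Theorem 4.** Two distinct orders form a ufg set exactly when their hull contains a third order. A list of $d$ linear orders certifies this, so the problem is in NP.

For hardness we use that 2-colorability of 3-uniform hypergraphs is NP-complete (Lovász, 1973). Given such a hypergraph, take two variables $o,e$ and two variables $x,x'$ for each vertex $x$. Write $\langle x,y,z\rangle$ for the constraint $(x,y,\neg z)$, which says that $x=y$ implies $z=x$. Impose

$$\langle o,e,x\rangle,\quad\langle o,e,x'\rangle,\quad\langle x,x',o\rangle,\quad\langle x,x',e\rangle$$

for every vertex $x$, and $\langle x,y,z'\rangle$ for every edge $\{x,y,z\}$.

The two constant assignments are solutions, and their hull is the set of all solutions. A solution with $o=e$ is constant. If $o\ne e$, the vertex constraints say exactly that $x'\ne x$, and the edge constraints then say that no edge is monochromatic. So a third solution exists if and only if the hypergraph is 2-colorable.

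Lemmas 5 and 4 turn the two constant assignments into two members of $\mathcal P_d$. Their proofs construct the $d$ linear orders for each of them in polynomial time. These two members form a ufg set exactly when the hypergraph is 2-colorable. ∎
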